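# Collaborative Recommendation from a Bounded Number of Ratings per User

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when collaborative recommendation is possible if each of the $n$ database users has rated only $r$ of the $d$ items, with $r$ fixed. No assumption is made on the distribution of preferences. A new user who supplies $N$ ratings can be served as well as by the best segmentation of the population into $K$ groups if and only if $N\gg K^{1/\lfloor r/2\rfloor}$ and $n\gg K^2d$. Under uniform sampling and on a scale with $s$ levels, it follows that her ratings are worth, to first order, $\min\{\lfloor r/2\rfloor\log_sN,\frac12\log_s(n/d)\}$ ratings given to the Bayes predictor. For large catalogs, and in the range of $K$ where fewer ratings per user would not do, we show that the minimax excess absolute error has order $(K^{1/\lfloor r/2\rfloor}/N+K^2d/n)^{1/4}$. A procedure based on convex programming is also analyzed.

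## 1 Introduction

A recommendation system predicts how a person will rate an item from the ratings left by other people. Most of these people leave very few. In Table 1, each member of the database has rated two films, while the newcomer Zoe has rated four. Nobody who has rated *Vertigo* shares more than one film with her, so she has no meaningful neighbors, and adding rows of the same kind will not provide any.

| | Alien | Brazil | Fargo | Jaws | Vertigo |
|---|---|---|---|---|---|
| Ana | 4 | NA | NA | NA | 2 |
| Ben | NA | 5 | 1 | NA | NA |
| Eva | NA | NA | 2 | NA | 5 |
| Max | 3 | NA | NA | 4 | NA |
| **Zoe** | 4 | 5 | 1 | 3 | **?** |

*Table 1: A ratings matrix with two ratings per database user.*

Biau, Cadre and Rouvière [3] formulated collaborative recommendation as a nonparametric regression problem with masked covariates. They proved consistency and rates of convergence for the cosine nearest neighbor method, under a homogeneity condition on the regression function. In their model every user eventually rates every predictor item, and the analysis rests on the users who have rated everything that the newcomer has rated. Later studies of neighbor methods (Bresler et al. [4], Li et al. [19]) use latent variable models and a growing number of ratings per user.

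We ask what can be achieved when the rows never fill up and nothing is assumed about tastes. Suppose that $n$ users have each rated $r$ out of $d$ items, and that the newcomer has rated $N$. We prove that one can compete with every segmentation of the population into $K$ groups exactly when
$$K^{1/\lfloor r/2\rfloor}=o(N)\qquad\text{and}\qquad K^2d=o(n).$$
Thus the database needs to grow only linearly with the catalog, although almost no $r$-tuple of items may ever be observed. Going from two to four ratings per database user replaces the newcomer's effort by its square root, whereas going from two to three brings nothing.

Several earlier works are close to this question. Kumar et al. [17] and Kleinberg and Sandler [13] compared recommendations based on few observations per user with those of an omniscient algorithm, within specified preference models. Our benchmark is the segmentation objective of Kleinberg et al. [12]. Cao et al. [5] recover the row space of a rank $K$ matrix from two entries per row and about $K^2d\log d$ rows, and suspect that the factor $K^2$ is unavoidable; see also Zhang et al. [24]. Kong et al. [14, 15] learn mixtures of $K$ well-separated linear regressions from about $K^2d$ examples in small tasks, helped by training tasks of size about $jK^{1/j}$ for some integer $j$. Aliakbarpour et al. [1] give a distribution-free theory of representation learning from few samples per task. Finally, Diakonikolas and Kane [7] showed that moments of order $2\ell$ confine the parameters of an exact $K$-component mixture to a set of metric entropy about $K^{1/\ell}$. This is the closest precedent for our exponent. Our results require no mixture, rank or separation hypothesis, and our conditions are necessary as well as sufficient.

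Section 2 presents the model and the estimate. Section 3 characterizes consistency, and section 4 deduces a comparison with the Bayes predictor. Minimax rates are the subject of section 5, and computation that of section 6. The technical lemmas are gathered in section 7.

## 2 A model for sparse collaborative recommendation

### 2.1 Database users and new users

Items are indexed by $[d]=\{1,\dots,d\}$ and rated on the scale $\{1,\dots,s\}$, with $s\ge2$. A user is a random pair $(S,X)$, where $X\in\{1,\dots,s\}^d$ lists her preferences and $S\subset[d]$ is the set of the $N+1$ items she consumes. The distribution $\mu$ of $(S,X)$ is arbitrary. In particular, what a user consumes may depend on her tastes.

The database comes from $n$ independent users $(S_i,X_i)$ with distribution $\mu$. Consumption is recorded, but ratings are scarce. We observe $S_i$, a subset $M_i$, and the ratings $X_{ij}$ for $j\in M_i$. Given $(S_i,X_i)$, the set $M_i$ is uniform among the subsets of $S_i$ of size $r$.

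The new user $(S,X)$ is a further independent draw from $\mu$, and a target item $J$ is chosen uniformly in $S$. We observe $S$, $J$ and the $N$ ratings $X_j$, $j\in S\setminus\{J\}$, and we wish to predict $Y=X_J$.

We speak of the *uniform model* when $S$ is uniformly distributed and independent of $X$. The sets $S_i$ then need not be observed, since they can be simulated from the $M_i$. This is the setting of Table 1.

Throughout, $2\le r\le N<d$ and
$$\ell=\lfloor r/2\rfloor,\qquad p=2\ell .$$
In asymptotic statements $r$ and $s$ are fixed, and all other parameters may vary. The positive constants $c$ and $C$ depend only on $r$ and $s$.

### 2.2 The statistical problem

We use the normalized loss $\lambda(a,y)=|a-y|^\beta/(s-1)^\beta$, with $\beta\in\{1,2\}$. A *rule* $\hat Y\in[1,s]$ is a possibly randomized function of the observations. Its risk is $R(\hat Y)=\mathbb E\lambda(\hat Y,Y)$.

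A *profile* is a vector $f\in[1,s]^d$. For $A\subset[d]$, let $L_A(f,x)=|A|^{-1}\sum_{j\in A}\lambda(f_j,x_j)$. Our benchmark is
$$V_K(\mu)=\min_{f_1,\dots,f_K}\mathbb E\min_{k\le K}L_S(f_k,X).$$
This is the risk of an oracle who knows $\mu$, designs $K$ profiles, and assigns to each user the one that suits her best. For $\beta=1$ the profiles may be taken in $\{1,\dots,s\}^d$, because for a fixed assignment each optimal coordinate is a weighted median. The minimax regret is
$$\Delta=\inf_{\hat Y}\sup_\mu\big[R(\hat Y)-V_K(\mu)\big].$$
We write $\Delta^{\mathrm u}$ for the same quantity in the uniform model, so that $\Delta^{\mathrm u}\le\Delta$.

### 2.3 A nearest profile estimate

The estimate looks for a nearest neighbor among artificial users with complete profiles. Fix a finite set $\mathcal A\subset[1,s]$, a class $\mathcal F\subset\mathcal A^d$ and an integer $h\ge1$.

Let $w$ be a positive probability distribution on $\mathcal F$, and let $S\subset[d]$. A *rounding for $(w,S)$* is the following random map $Q:\mathcal F\to\mathcal F$. Draw items $I_1,\dots,I_h$ independently and uniformly in $S$, and group together the profiles that agree on all these items. In each group, draw one representative according to $w$ conditioned on the group. Then $Qf$ is the representative of the group of $f$. Note that $|Q\mathcal F|\le|\mathcal A|^h$. Conditioning on a few random coordinates is a familiar device; see Montanari [20].

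The distribution $w$ is learned by exponential weighting (Cesa-Bianchi and Lugosi [6]). Let $w_1$ be uniform and $\gamma_n=\sqrt{2\log|\mathcal F|/n}$. For $i=1,\dots,n$:

1. Draw a rounding $Q_i$ for $(w_i,S_i)$.
2. Using Lemma 7.1, draw items $J_{i1},\dots,J_{ip}\in M_i$ which, given $(S_i,X_i)$, are independent and uniform in $S_i$.
3. Set $w_{i+1}(f)\propto w_i(f)e^{\gamma_n\Phi_i(f)}$, where
$$\Phi_i(f)=\prod_{b=1}^p\Big[\lambda\big((Q_if)_{J_{ib}},X_{iJ_{ib}}\big)-\lambda\big(f_{J_{ib}},X_{iJ_{ib}}\big)\Big].$$

The product $\Phi_i(f)$ is an unbiased estimate of the $p$th power of the loss caused by rounding $f$. Weight therefore moves towards the profiles that are poorly represented.

To serve the new user, draw $\nu$ uniformly in $[n]$ and a rounding $Q$ for $(w_\nu,S)$. Draw also a uniform subset $U$ of $S\setminus\{J\}$ of size $t=\lfloor(N+1)/2\rfloor$. The estimate is
$$\hat Y=\hat g_J,\qquad \hat g\in\arg\min_{g\in Q\mathcal F}L_U(g,X).\tag{2.1}$$

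## 3 Consistency

**Theorem 3.1.** *Let $\beta\in\{1,2\}$ and $K\ge6\cdot2^\ell$. The following statements are equivalent:*

*(i) $\Delta\to0$;*

*(ii) $\Delta^{\mathrm u}\to0$;*

*(iii) $K^{1/\ell}/N\to0$ and $K^2d/n\to0$.*

*Moreover, (iii) implies (i) for all $K\ge1$.*

The two resources cannot be traded against each other: no number of database users compensates for too small a value of $N$, and conversely.

**Example 3.1.** With two or three ratings per database user, the newcomer must supply many more than $K$ ratings. With four or five, the critical number is $\sqrt K$. With six or seven, it is $K^{1/3}$. In all cases the critical size of the database is $K^2d$.

**Example 3.2.** Suppose that, given a hidden class with $K$ possible values, the ratings are independent of one another and of $S$. The classes may be arbitrarily close or unbalanced. Let $\beta=2$, and let $\eta$ be the regression function of $Y$ on the new user's data. The predictor that knows $\mu$ and the class has risk at least $V_K$ and at most $R(\eta)$. Hence
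$$\mathbb E(\hat Y-\eta)^2\le(s-1)^2\big[R(\hat Y)-V_K\big],$$
and (iii) yields consistent estimation of $\eta$.

Theorem 3.1 follows from two propositions. The first controls the estimate.

**Proposition 3.1.** *Let*
$$\varepsilon=2K^{1/p}\sqrt{\frac{\ell}{h}}+\left(\frac{2K^2\log|\mathcal F|}{n}\right)^{1/(4\ell)}.$$
*For every $\mu$ and all $f_1,\dots,f_K\in\mathcal F$, the final rounding $Q$ and the estimate (2.1) satisfy*
$$\mathbb E\max_{k\le K}\big|L_S(Qf_k,X)-L_S(f_k,X)\big|\le\varepsilon,\tag{3.1}$$
$$R(\hat Y)\le\mathbb E\min_{k\le K}L_S(f_k,X)+\varepsilon+2\sqrt{\frac{h\log|\mathcal A|}{N}}.\tag{3.2}$$

**Proof of Proposition 3.1.** We may assume $|\mathcal F|\ge2$. Let $W_i=\sum_f\exp(\gamma_n\sum_{k<i}\Phi_k(f))$. Since $|\Phi_i|\le1$, Hoeffding's lemma gives
$$\log\frac{W_{i+1}}{W_i}\le\gamma_n\sum_gw_i(g)\Phi_i(g)+\frac{\gamma_n^2}2 .$$
Summing over $i$ and using $W_1=|\mathcal F|$, we get, for every $f\in\mathcal F$,
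$$\frac1n\sum_{i=1}^n\Phi_i(f)\le\frac1n\sum_{i=1}^n\sum_gw_i(g)\Phi_i(g)+\sqrt{\frac{2\log|\mathcal F|}n}.\tag{3.3}$$
By step 2,
$$\mathbb E\big[\Phi_i(f)\mid w_i,S_i,X_i,Q_i\big]=\big(L_{S_i}(Q_if,X_i)-L_{S_i}(f,X_i)\big)^p .$$
Lemma 7.2, applied given $(w_i,S_i,X_i)$, therefore yields $\mathbb E\sum_gw_i(g)\Phi_i(g)\le(4\ell/h)^\ell$. Since $w_i$ depends only on the first $i-1$ steps, $(S_i,X_i,Q_i)$ has the distribution of $(S,X,Q)$ given $\nu=i$. Taking expectations in (3.3), we obtain
$$\mathbb E\big(L_S(Qf,X)-L_S(f,X)\big)^p\le\left(\frac{4\ell}h\right)^\ell+\sqrt{\frac{2\log|\mathcal F|}n}.$$
As $p$ is even, (3.1) follows from the inequality $\mathbb E\max_k|\xi_k|\le(\sum_k\mathbb E\xi_k^p)^{1/p}$.

Given $(S,X,Q)$, the set $U$ is a uniform $t$-subset of $S$, and $J$ is uniform in $S\setminus U$. Since $2t\ge N$, Lemma 7.3 gives
$$R(\hat Y)\le\mathbb E\min_{g\in Q\mathcal F}L_S(g,X)+2\sqrt{h\log|\mathcal A|/N}.$$
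The minimum is at most $\min_kL_S(Qf_k,X)$, so (3.2) follows from (3.1). $\square$

For lower bounds we work in the uniform model. We map $[1,s]$ affinely onto $[-1,1]$, and write $Z$ and $\hat Z$ for the images of $X$ and $\hat Y$. The loss becomes $|\hat Z-Z_J|^\beta/2^\beta$.

Fix a non-empty set $A\subset[d]$. We consider families $(\mu_\theta)$ of the following form.

- Each user has a *label* $\Gamma$ and an independent auxiliary variable $\xi$. Their distributions do not depend on $\theta$.
- Given $(\Gamma,\xi)$, the ratings $Z_j$, $j\in A$, are independent signs with means $y_j=y_j(\theta,\Gamma)$.
- The ratings outside $A$ are functions of $(\Gamma,\xi)$ that do not depend on $\theta$. Any $r$ of them are jointly independent of $\Gamma$.

The last item is void when $A=[d]$, and will only matter in section 4. The *ideal predictor* knows $(\theta,\Gamma,\xi)$. It makes no error outside $A$. On $A$, it outputs $y_J$ if $\beta=2$ and $\operatorname{sign}y_J$ if $\beta=1$, with $\operatorname{sign}0=1$. We denote its risk by $R^\circ_\theta$.

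**Proposition 3.2.** *Let $0<\delta\le1/6$. In each of the two cases below, the labels and the means can be chosen so that, for any admissible ratings outside $A$, every rule satisfies*
$$\max_\theta\big[R_\theta(\hat Y)-R^\circ_\theta\big]\ge\left(\frac\delta2\right)^\beta\frac{|A|}{16\,d}.\tag{3.4}$$

*(a) Let $D$ be the smallest power of two with $D\ge\max(2,12\delta^2N)$, so that $D\le\max(2,24\delta^2N)$. There are at most $6D^\ell$ labels. For each $\theta$, the vector $(\operatorname{sign}y_j)_{j\in A}$ takes at most $2(9\delta^2D)^\ell+2D^{\ell-1}+1$ values.*

*(b) Let $K_0$ be a positive integer with $K_0^2d\ge2r5^rn\delta^4$. There are $2K_0$ labels.*

**Proof of Proposition 3.2.** We follow Assouad's method (see Tsybakov [23]), taking for $\theta$ a vector of independent uniform signs. Condition on $\theta$, $\Gamma$, $\xi$ and all observations. The expected loss of a rule is then at least that of the ideal predictor. If $J\in A$, the difference equals $(|y_J|-\hat Zy_J)/2$ for $\beta=1$ and $(\hat Z-y_J)^2/4$ for $\beta=2$. It thus suffices to show that
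$$\mathbb P\big(|y_J|=\delta,\ \hat Zy_J\le0\mid J\in A\big)\ge1/16.\tag{3.5}$$
By Pinsker's inequality, a test between two equally likely hypotheses at Kullback–Leibler divergence $\mathrm{KL}$ errs with probability at least $(1-\sqrt{\mathrm{KL}/2})/2$. By Jensen's inequality, the average error is at least $1/4$ whenever the average divergence is at most $1/2$.

*Case (a).* Let $\mathbb F$ be the field with $D$ elements. Split $A$ into classes indexed by $\mathbb F$, with sizes differing by at most one, and let $x(j)$ be the class of item $j$. We use the signs $\chi_\alpha(x)$ of Lemma 7.4, indexed by $\alpha=(\alpha_0,\dots,\alpha_\ell)\in\{0,1\}\times\mathbb F^\ell$. Choose $H\subset\mathbb F$ of size $\lceil(3\delta)^pD\rceil$, and put $\omega=|H|/D$. Then $(3\delta)^p\le\omega<1$.

The label is $\Gamma=(\kappa,\alpha)$, where $\kappa$ equals $0,1,2$ with probabilities $\frac14,\frac12,\frac14$. Given $\kappa$, the vector $\alpha$ is uniform subject to $\alpha_\ell\in H$ if $\kappa\ne1$, and to $\alpha_\ell\notin H$ if $\kappa=1$. For $\theta\in\{\pm1\}^{\mathbb F}$, set
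$$y_j=\frac\kappa3+a_\kappa\,\theta_{x(j)}\,\chi_\alpha(x(j)),\qquad a_0=a_2=\delta,\quad a_1=\delta\Big(\frac{1-\omega}{\omega}\Big)^{1/p}\le\frac13 .$$
If $\kappa\ne0$, all the $y_j$ lie in $[0,1]$, so these users share a single sign vector. Users with $\kappa=0$ have at most $2D^{\ell-1}|H|$ labels. This gives the announced counts.

We claim that *the distribution of the database does not depend on $\theta$*. The observed ratings of a database user outside $A$ are independent of her ratings in $A$, and their distribution is free of $\theta$. So it is enough to examine, for $M\subset A$ with $|M|\le r\le2\ell+1$, the moment
$$\mathbb E_\theta\prod_{j\in M}Z_j=\sum_{B\subset M}\Big(\prod_{x\in O_B}\theta_x\Big)\,\mathbb E\Big[\Big(\frac\kappa3\Big)^{|M|-|B|}a_\kappa^{|B|}\prod_{x\in O_B}\chi_\alpha(x)\Big].$$
Here $O_B$ is the set of classes that occur an odd number of times in $B$. Terms with $O_B=\emptyset$ do not involve $\theta$. By Lemma 7.4, the other terms vanish unless $|O_B|=2\ell$. In that case $|B|=2\ell$ by parity, and $u=|M|-|B|\in\{0,1\}$.

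For such a term, let $e$ be the mean of $\prod_{x\in O_B}\chi_\alpha(x)$ given $\alpha_\ell\in H$. The mean over all $\alpha$ is zero, so the mean given $\alpha_\ell\notin H$ is $-\omega e/(1-\omega)$. With the convention $0^0=1$, the expectation in this term equals
$$\delta^pe\left[\frac14\,0^u-\frac12\Big(\frac13\Big)^u+\frac14\Big(\frac23\Big)^u\right],$$
which is zero for both $u=0$ and $u=1$. The claim is proved.

Now suppose that $J\in A$ and that the new user has $\kappa=0$, so that $|y_J|=\delta$. Reveal $\Gamma$, $\xi$ and all coordinates of $\theta$ except $\theta_{x(J)}$. Finding the sign of $y_J$ amounts to finding $\theta_{x(J)}$. The only informative observations are the new user's ratings in the class of $J$. Their expected number is at most $N(|A|/D)/(d-1)\le2N/D$. Each contributes a divergence $\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2$. The average divergence is thus at most $6\delta^2N/D\le1/2$. Since $\mathbb P(\kappa=0)=1/4$, (3.5) follows.

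*Case (b).* Let $\Gamma=(k,\zeta)$ be uniform on $[K_0]\times\{\pm1\}$. For $\theta\in\{\pm1\}^{[K_0]\times A}$, set $y_j=\delta\zeta\theta_{kj}$. Condition on $S$, on $J=j\in A$, on the new user's $(\Gamma,\xi)$, and on all coordinates of $\theta$ except $\theta_{kj}$. The new user's observed ratings then carry no information on $\theta_{kj}$.

A database user carries information only if $j\in M_i$, which has probability $r/d$, and then only through her ratings on $M=M_i\cap A$. Their density with respect to the uniform distribution on $\{\pm1\}^M$ is at least $(5/6)^r$. Flipping $\theta_{kj}$ changes this density at a point $z$ by
$$\frac{2\delta}{K_0}\Big|\frac12\sum_{\zeta'=\pm1}\zeta'\prod_{j'\in M\setminus\{j\}}(1+\delta\zeta'\theta_{kj'}z_{j'})\Big|\le\frac{2\delta}{K_0}\big((1+\delta)^{r-1}-1\big)\le\frac{2^r\delta^2}{K_0}.$$
The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most $5^r\delta^4/K_0^2$. For the whole database, the divergence is at most $nr5^r\delta^4/(dK_0^2)\le1/2$. This gives (3.5). $\square$

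**Proof of Theorem 3.1.** Take for $\mathcal A$ a regular grid of $b+1$ points in $[1,s]$, and let $\mathcal F=\mathcal A^d$ and $h=\lceil(K^{1/\ell}N)^{1/2}\rceil$. Moving a profile to the grid changes its loss by at most $1/b$. By (3.2),
$$\Delta\le\frac1b+C\sqrt{\log(b+1)}\left[\Big(\frac{K^{1/\ell}}N\Big)^{1/4}+\Big(\frac{K^2d}n\Big)^{1/(4\ell)}\right].\tag{3.6}$$
Also $\Delta\ge0$, as a constant $X$ shows. Since $b$ is arbitrary, (iii) implies (i). Clearly (i) implies (ii).

For the remaining implication, apply Proposition 3.2 with $A=[d]$. If there are at most $K$ labels, then $V_K(\mu_\theta)\le R_\theta^\circ$. In case (a), take $\delta^2=\min(1,K^{1/\ell}/N)/144$. Then $D\le\max(2,K^{1/\ell}/6)$, so $6D^\ell\le K$. In case (b), take $K_0=\lfloor K/2\rfloor$ and $\delta^4=c\min(1,K^2d/n)$ with $c$ small enough. We obtain
$$\Delta^{\mathrm u}\ge c\min\Big\{1,\ \frac{K^{1/\ell}}N+\Big(\frac{K^2d}n\Big)^{1/2}\Big\}^{\beta/2},$$
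and so (ii) implies (iii). $\square$

**Remark 3.1.** Averaging over actual neighbors cannot replace (2.1). Consider a rule $\hat Z=\sum_{i:J\in M_i}W_iZ_{iJ}$, with nonnegative weights that sum to at most one and do not use the ratings of item $J$. Take the family of case (b), with $A=[d]$, $\beta=2$, $\delta=1/6$ and any $K_0$. Condition on the data used by the weights, on the new user's label, and on $\theta$ outside column $J$. By Bayes' formula, user $i$ has the same index $k$ as the new user with probability at most $(7/5)^r/K_0$. Averaging over column $J$ gives $\mathbb E\hat ZZ_J\le\delta^2(7/5)^r/K_0$. Since $V_{2K_0}\le(1-\delta^2)/4$, the average regret is at least $\delta^2\big(1-2(7/5)^r/K_0\big)/4$, however large $n$ and $N$ are.

## 4 Comparison with the regression function

In this section we work in the uniform model. For $m<d$, let $M$ be a uniform $m$-subset of $[d]$ and let $J$ be uniform outside $M$. Let $R_m^*(\mu)$ be the Bayes risk for predicting $X_J$ from $M$, $J$ and $(X_j)_{j\in M}$ when $\mu$ is known. For $\beta=2$ this is the risk of the regression function studied in [3], for a user with $m$ ratings. It is nonincreasing in $m$. Define
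$$\mathcal E_m=\inf_{\hat Y}\sup_\mu\big[R(\hat Y)-R^*_m(\mu)\big],\qquad m^*=\min\Big\{\ell\log_sN,\ \frac12\log_s\frac nd\Big\}.$$

**Theorem 4.1.** *Let $\beta\in\{1,2\}$.*

*(i) If $m^*-m\to\infty$, then $\mathcal E_m\to0$.*

*(ii) If $m^*\to\infty$ and $m\ge(1+a)m^*$ for some fixed $a>0$, then $\liminf\mathcal E_m>0$.*

Thus $m^*$ is, to first order, the worst-case value of the data, measured in ratings given to someone who knows $\mu$. It may be far larger than $r$. In that case the regression function with $m$ ratings is in general not identifiable, and yet its risk can be matched.

**Proof of Theorem 4.1.** (i) Fix $M$. To each of the $s^m$ possible values of $(X_j)_{j\in M}$, associate the profile that reproduces these ratings on $M$ and equals the Bayes prediction elsewhere. Since $S$ is uniform and independent of $X$, these profiles show that $V_{s^m}$ is at most the Bayes risk given $M$. Averaging over $M$ gives $V_{s^m}\le R_m^*$. For $K=s^m$,
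$$K^{1/\ell}/N\le s^{(m-m^*)/\ell}\quad\text{and}\quad K^2d/n\le s^{2(m-m^*)}.$$
Hence $0\le\mathcal E_m\le\Delta\to0$ by Theorem 3.1.

(ii) By monotonicity we may assume that $m=\lceil(1+a)m^*\rceil$, so that $m=O(\log d)$. Choose $\varepsilon>0$ with $(1-3\varepsilon)(1+a)>1$, and a set $A$ of size $\lceil\varepsilon d\rceil$. Apply Proposition 3.2 with $\delta=1/6$. We use case (a) if $m^*=\ell\log_sN$, noting that $D\le N$. Otherwise we use case (b), with $K_0=\lceil(2r5^rn/d)^{1/2}\rceil$. In both cases there are at most $Cs^{m^*}$ labels, which is eventually less than $s^{(1-3\varepsilon)m}$.

Define the ratings outside $A$ by Lemma 7.5. They are admissible, and $m$ random ratings reveal $(\Gamma,\xi)$ with probability tending to one. Consequently, $R_m^*(\mu_\theta)\le R_\theta^\circ+o(1)$ uniformly in $\theta$. By (3.4), $\mathcal E_m\ge12^{-\beta}\varepsilon/16-o(1)$. $\square$

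## 5 Rates of convergence

We now consider the absolute error, and set
$$\rho=\min\left\{1,\left(\frac{K^{1/\ell}}N+\frac{K^2d}n\right)^{1/4}\right\}.$$

**Theorem 5.1.** *Let $\beta=1$.*

*(i) If $d\ge N^\ell$, then $\Delta^{\mathrm u}\le C\rho$.*

*(ii) If $K\ge6N^{\ell-1}$, then $\Delta^{\mathrm u}\ge c\rho$.*

The first condition says that the catalog is large. The second describes the range in which the last pair of ratings is needed: if $\ell\ge2$ and $K=o(N^{\ell-1})$, then $r-2$ ratings per user already meet the requirement on $N$ in Theorem 3.1. We do not determine the exact rate outside these conditions.

**Example 5.1** (continuation of Example 3.1). Let $r\in\{2,3\}$. For $\beta=1$, inequality (3.6) holds with $b=s-1$ and without the term $1/b$. Together with (ii), this shows that $\Delta$ and $\Delta^{\mathrm u}$ both have order $\min\{1,(K/N+K^2d/n)^{1/4}\}$ for all $K\ge6$.

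The proof uses the following consequence of Jensen's inequality and of Lemma 7.3, the latter applied to the random subset $S$ of $[d]$.

**Fact 5.1.** *In the uniform model, for all profiles $f_1,\dots,f_K$,*
$$0\le\mathbb E\min_kL_{[d]}(f_k,X)-\mathbb E\min_kL_S(f_k,X)\le\sqrt{\frac{\log K}{2N}}\le\sqrt{\frac{\ell K^{1/\ell}}{2N}}.$$

**Proof of Theorem 5.1.** (i) We may assume $\rho<1$. Let $f_1,\dots,f_K\in\{1,\dots,s\}^d$ attain $V_K$, and split the database into two halves.

In the first half, keep two random ratings per user and replace every consumed set by $[d]$. Since each $M_i$ is a uniform subset of $[d]$, independent of $X_i$, this is again an instance of our model, now with $\ell=1$. Run the procedure with $\mathcal F=\{1,\dots,s\}^d$ and $h_1=\lceil K/\rho^2\rceil$, and call $Q'$ its final rounding. By (3.1),
$$\mathbb E\max_k\big|L_{[d]}(Q'f_k,X)-L_{[d]}(f_k,X)\big|\le C\rho .$$
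The map $Q'$ is independent of the new user, so two applications of Fact 5.1 give
$$\mathbb E\min_kL_S(Q'f_k,X)\le V_K+C\rho.$$

On the second half, run the procedure with the class $Q'\mathcal F$ and $h=\lceil(K^{1/\ell}N)^{1/2}\rceil$. We have $\log|Q'\mathcal F|\le h_1\log s$ and
$$\frac{K^2h_1}n\le\frac{\rho^4}d\cdot\frac{2K}{\rho^2}\le\frac{2K}{N^\ell}\le2\rho^{4\ell}.$$
Apply (3.2), given $Q'$, to the profiles $Q'f_k$. All the error terms are at most $C\rho$, which proves (i).

(ii) Take $A=[d]$ in Proposition 3.2. For $\beta=1$, we have $V_K(\mu_\theta)\le R_\theta^\circ$ as soon as there are at most $K$ sign vectors. In case (a), let $\delta=\frac16\min\{1,(K^{1/\ell}/N)^{1/4}\}$. Then $D\le N$ and
$$9\delta^2D\le\max(1/2,\,216\,\delta^4N)\le\max(1/2,\,K^{1/\ell}/6).$$
Since $K\ge6N^{\ell-1}$, each of the three terms of $2(9\delta^2D)^\ell+2D^{\ell-1}+1$ is at most $K/3$. Hence $\Delta^{\mathrm u}\ge\delta/32$. Case (b), with $K_0=\lfloor K/2\rfloor$, gives $\Delta^{\mathrm u}\ge c\min\{1,(K^2d/n)^{1/4}\}$. The larger of these two bounds is at least $c\rho$. $\square$

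## 6 Computation

The estimate (2.1) handles exponentially many profiles. For the quadratic loss and a large catalog, convex programming attains the thresholds of Theorem 3.1, up to a logarithm in $n$.

**Theorem 6.1.** *Consider the uniform model with $\beta=2$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$ and $r$, with the following property. If*
$$N\ge C_\varepsilon K^{1/\ell}\quad\text{and}\quad n\ge C_\varepsilon\big(K^2d\log d+K^{2\ell+2}\big),$$
*then the rule constructed below satisfies $R(\hat Y)\le V_K(\mu)+\varepsilon$ for all $\mu$. Besides empirical averages, it requires one eigendecomposition, one semidefinite program of size $d^{O(r)}$, and one convex minimization over a set with an explicit support function.*

We control the means of subpopulations through sum-of-squares certificates for moments, an idea due to Hopkins and Li [11] and Kothari et al. [16]. The certificate of convexity is that of Helton and Nie [9].

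**Proof of Theorem 6.1.** We use the rescaled ratings $Z\in[-1,1]^d$ and the inner product $\langle u,v\rangle=d^{-1}\sum_ju_jv_j$, so that $\|Z\|\le1$. Define $e_j$ by $\langle e_j,u\rangle=u_j$. For polynomials, $q\preceq q'$ means that $q'-q$ is a sum of squares. Fix a small $\delta\in(0,1)$, and let
$$\tau=\delta^p/K,\qquad\Psi(u)=\mathbb E\langle u,Z\rangle^p .$$
By Lemma 7.1, each database user provides her ratings of $p$ independent uniform items $J_1,\dots,J_p\in[d]$. Split the database into two halves.

*Step 1: a subspace.* Let $\Sigma=\mathbb E[Z\otimes Z]$. Let $\hat\Sigma$ be the average, over the first half, of $Z_{J_1}Z_{J_2}(e_{J_1}\otimes e_{J_2}+e_{J_2}\otimes e_{J_1})/2$. These operators have mean $\Sigma$, norm at most $d$, and mean square at most $d$ times the identity. The matrix Bernstein inequality (Tropp [22]) gives
$$\mathbb P(\|\hat\Sigma-\Sigma\|>\tau)\le2de^{-cn\tau^2/d},$$
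which is at most $\delta$ for $C_\varepsilon$ large. Assume that $\|\hat\Sigma-\Sigma\|\le\tau$.

Let $P$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalue above $2\tau$. Since $\operatorname{tr}\Sigma\le1$, the rank of $P$ is at most $1/\tau$. Moreover, $\mathbb E\langle u-Pu,Z\rangle^2\preceq3\tau\|u\|^2$ and $\langle u-Pu,Z\rangle^2\preceq\|u\|^2$. Therefore
$$\Psi(u-Pu)\preceq3\tau\|u\|^p.\tag{6.1}$$

*Step 2: moments in the subspace.* Let $\hat\Psi(u)$ be the average, over the second half, of $\prod_bZ_{J_b}\langle Pe_{J_b},u\rangle$. Its mean is $\Psi(Pu)$. Since $\mathbb E\|Pe_{J_1}\|^2\le1/\tau$, the associated tensor has mean squared Hilbert–Schmidt error at most $C\tau^{-p}/n$. For $C_\varepsilon$ large, this error is at most $\tau$ with probability at least $1-\delta$. Viewing the error as a quadratic form in $u^{\otimes\ell}$, we then have
$$\pm\big(\hat\Psi(u)-\Psi(Pu)\big)\preceq\tau\|u\|^p.\tag{6.2}$$

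*Step 3: a convex form.* Let $\bar u=t^{-1}\sum_{b\le t}\sigma_be_{I_b}$, where the $\sigma_b$ are independent uniform signs and the $I_b$ are independent uniform items. Find a form $q$ of degree $p$ such that
$$0\preceq v^\top\nabla^2q(u)\,v,\qquad\hat\Psi(u)\preceq q(u)+2^{p+1}\tau\|u\|^p,\qquad\mathbb Eq(\bar u)\le2^p(p/t)^\ell .$$
This is a semidefinite program. If it is infeasible, predict $\hat Z=0$.

Under (6.1) and (6.2), the form $q=2^{p-1}\Psi$ is feasible. The first constraint is immediate, and the third follows from Khintchine's inequality. The second follows from (6.1), (6.2) and $(a-b)^p\preceq2^{p-1}(a^p+b^p)$, which holds because nonnegative binary forms are sums of squares.

Any solution $q$ is convex, even and homogeneous, so $q^{1/p}$ is a seminorm. By Minkowski's inequality, (6.1) and (6.2),
$$\Psi(u)^{1/p}\le q(u)^{1/p}+C\tau^{1/p}\|u\|.\tag{6.3}$$

*Step 4: prediction.* Let $\mathcal C$ be the compact convex set with support function $(Kq/\delta)^{1/p}$. Let $\varphi(v)=v^2$ for $|v|\le2$ and $\varphi(v)=4|v|-4$ otherwise. This function is convex and 4-Lipschitz. Put $\Lambda_A(f)=|A|^{-1}\sum_{j\in A}\varphi(f_j-Z_j)$. With $U$ as in section 2.3, minimize $\Lambda_U$ over $\mathcal C$ to obtain $\hat f$. Let $\hat Z$ be $\hat f_J$ clipped to $[-1,1]$, so that $(\hat Z-Z_J)^2\le\varphi(\hat f_J-Z_J)$.

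Take profiles attaining $V_K$, and group the users according to the profile that minimizes $L_{[d]}$. If a group has probability at least $\delta/K$, Hölder's inequality and (6.3) show that its mean $\bar z$ satisfies
$$\langle u,\bar z\rangle\le\big(K\Psi(u)/\delta\big)^{1/p}\le\big(Kq(u)/\delta\big)^{1/p}+C\sqrt\delta\,\|u\|\quad\text{for all }u.$$
Hence $\bar z$ lies within $C\sqrt\delta$ of $\mathcal C$. The other groups have total probability at most $\delta$, and $0\in\mathcal C$. Since the mean of a group is its best profile, Fact 5.1 gives
$$\mathbb E\min_{\mathcal C}\Lambda_{[d]}\le4V_K+C\sqrt\delta+C\sqrt{K^{1/\ell}/N}.$$

It remains to bound the estimation error. A convex function of a sum of vectors has no larger mean under sampling without replacement than with replacement ([10, Theorem 4] and [8]). Symmetrization and the contraction principle [18] then give
$$\mathbb E\sup_{\mathcal C}(\Lambda_{[d]}-\Lambda_U)\le8\,\mathbb E\sup_{f\in\mathcal C}\langle\bar u,f\rangle\le16(K/\delta)^{1/p}\sqrt{p/t}.$$
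Here $U$ is a uniform $t$-subset of $[d]$ and $J$ is uniform outside it. Using (7.1), and adding the probabilities of the two exceptional events, we obtain
$$R(\hat Y)\le V_K+C\sqrt\delta+C\delta^{-1/p}\sqrt{K^{1/\ell}/N}.$$
Choose first $\delta$ and then $C_\varepsilon$. $\square$

## 7 Technical lemmas

**Lemma 7.1.** *Let $M$ be a uniform $r$-subset of a set $S$, and let $p\le r$. From $M$ and $|S|$, one can generate $J_1,\dots,J_p\in M$ that are independent and uniform in $S$.*

**Proof of Lemma 7.1.** Draw $p$ independent uniform elements of $\{1,\dots,|S|\}$, and map their distinct values into $M$ by a uniform injection. The pattern of equalities has the required distribution. Given this pattern, the distinct values form a uniform tuple of distinct elements of $S$. $\square$

**Lemma 7.2.** *If $Q$ is a rounding for $(w,S)$, then, for every $x\in\{1,\dots,s\}^d$,*
$$\mathbb E\sum_fw(f)\big(L_S(Qf,x)-L_S(f,x)\big)^p\le(4\ell/h)^\ell .$$

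**Proof of Lemma 7.2.** Let $\hat L(f)=h^{-1}\sum_b\lambda(f_{I_b},x_{I_b})$. For fixed $f$, Hoeffding's inequality gives $\mathbb P(|\hat L(f)-L_S(f,x)|>u)\le2e^{-2hu^2}$. Integrating,
$$\mathbb E\big(\hat L(f)-L_S(f,x)\big)^p\le2\,\ell!\,(2h)^{-\ell}\le(\ell/h)^\ell .$$
Draw $F$ from $w$, independently of the rounding. Given $I_1,\dots,I_h$, the profile $QF$ also has distribution $w$. So each of $F$ and $QF$ is independent of $(I_1,\dots,I_h)$, and the bound above applies to both. Since $\hat L(QF)=\hat L(F)$, Minkowski's inequality completes the proof. $\square$

**Lemma 7.3.** *Fix $x$, write $L_A(g)$ for $L_A(g,x)$, and let $G$ be a finite set of profiles. If $U$ is a uniform $t$-subset of $S$, then*
$$\mathbb E\max_G(L_S-L_U)\le\sqrt{\log|G|/(2t)}.$$
*If moreover $t\le|S|/2$ and $\hat g$ minimizes $L_U$ over $G$, then*
$$\mathbb EL_{S\setminus U}(\hat g)\le\min_GL_S+2\,\mathbb E\max_G(L_S-L_U).\tag{7.1}$$
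*Inequality (7.1) also holds for any continuous loss and any compact set $G$.*

**Proof of Lemma 7.3.** Hoeffding's bound for sampling without replacement [10] gives $\mathbb Ee^{u(L_S(g)-L_U(g))}\le e^{u^2/(8t)}$. The expected maximum is therefore at most $\log|G|/u+u/(8t)$ for all $u>0$, and the first claim follows by optimizing $u$. For (7.1), note that
$$L_{S\setminus U}-L_U=\frac{|S|}{|S|-t}(L_S-L_U).$$
The factor is at most 2, the expected maximum is nonnegative, and $\mathbb EL_U(\hat g)\le\min_GL_S$. $\square$

The next lemma is the classical construction of signs with limited independence from BCH codes (Alon et al. [2]). Let $\mathbb F$ be a finite field of characteristic two, with trace map $\operatorname{Tr}:\mathbb F\to\{0,1\}$. Set
$$\chi_\alpha(x)=(-1)^{\alpha_0+\operatorname{Tr}(\alpha_1x+\alpha_2x^3+\dots+\alpha_\ell x^{2\ell-1})}.$$

**Lemma 7.4.** *Let $\alpha$ be uniform on $\{0,1\}\times\mathbb F^\ell$, and let $O\subset\mathbb F$ with $1\le|O|\le2\ell+1$. Then $\prod_{x\in O}\chi_\alpha(x)$ has mean zero. If $|O|\ne2\ell$, it also has mean zero given $\alpha_\ell$.*

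**Proof of Lemma 7.4.** Let $\sigma_e=\sum_{x\in O}x^e$. The product equals $(-1)^{|O|\alpha_0+\sum_i\operatorname{Tr}(\alpha_i\sigma_{2i-1})}$. If $|O|$ is odd, average over $\alpha_0$. Suppose that $|O|=2u$. We have $\sigma_0=0$ and $\sigma_{2e}=\sigma_e^2$. If $\sigma_1,\sigma_3,\dots,\sigma_{2u-1}$ all vanished, then so would $\sigma_0,\dots,\sigma_{2u-1}$, contradicting the invertibility of the Vandermonde matrix of $O$. Hence $\sigma_{2i-1}\ne0$ for some $i\le u$, and averaging over $\alpha_i$ gives zero. If $u<\ell$, then $i\ne\ell$. $\square$

The last lemma is a random linear version of secret sharing (Shamir [21]).

**Lemma 7.5.** *Fix $\varepsilon\in(0,1/3)$. Suppose that $m\to\infty$, $m^3=o(d)$ and $|A|=\lceil\varepsilon d\rceil$, and that $\Gamma$ takes at most $s^{(1-3\varepsilon)m}$ values. For large $m$, the ratings outside $A$ can be defined as functions of $\Gamma$ and of an independent variable $\xi$, in such a way that:*

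*(i) any $r$ of them are jointly independent of $\Gamma$;*

*(ii) with probability tending to one, those belonging to a uniform $m$-subset of $[d]$ determine $(\Gamma,\xi)$.*

**Proof of Lemma 7.5.** Identify the rating scale with $\mathbb Z_s$. Let $T=m^3$, $k=\lceil(1-3\varepsilon)m\rceil$ and $k'=\lceil r\log_2(sT)\rceil+1$. View $\Gamma$ as an element of $\mathbb Z_s^k$, and take $\xi$ uniform on $\mathbb Z_s^{k'}$. Split the complement of $A$ into $T$ classes whose sizes differ by at most one. Draw independent uniform vectors $(v_i,v_i')\in\mathbb Z_s^k\times\mathbb Z_s^{k'}$, $i\le T$. Every item of class $i$ receives the rating $v_i\cdot\Gamma+v'_i\cdot\xi$.

For distinct $i_1,\dots,i_r$ and a nonzero $a\in\mathbb Z_s^r$, each coordinate of $\sum_ba_bv'_{i_b}$ is uniform on a nontrivial subgroup. This vector thus vanishes with probability at most $2^{-k'}$. Since $(sT)^r2^{-k'}\le1/2$, the event $\Omega$ that no such vector vanishes has probability at least $1/2$. On $\Omega$, every nontrivial character of $(v'_{i_b}\cdot\xi)_{b\le r}$ has mean zero. This vector is therefore uniform, and (i) holds.

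With probability tending to one, a uniform $m$-subset contains $m'\ge(1-2\varepsilon)m$ items outside $A$. The probability that two of them share a class is at most $m^2/T\to0$. Suppose that their classes are distinct. If the linear map from $\mathbb Z_s^{k+k'}$ to their ratings is not injective, its kernel contains an element of prime order $\pi$, with $\pi$ dividing $s$. There are fewer than $\pi^{k+k'}$ such elements, and each lies in the kernel with probability $\pi^{-m'}$. As $k+k'-m'\le k'+1-\varepsilon m\to-\infty$, the map is injective with probability tending to one.

Conditioning on $\Omega$ at most doubles the probability of failure. Some choice of the vectors $(v_i,v_i')$ therefore satisfies both (i) and (ii). $\square$

## References

[1] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro and J. Ullman. Metalearning with very few samples per task. arXiv:2312.13978, 2023.

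[2] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7, 1986.

[3] G. Biau, B. Cadre and L. Rouvière. Statistical analysis of $k$-nearest neighbor collaborative recommendation. *Ann. Statist.*, 38, 2010.

[4] G. Bresler, G. H. Chen and D. Shah. A latent source model for online collaborative filtering. *NeurIPS*, 2014.

[5] S. Cao, P. Liang and G. Valiant. One-sided matrix completion from two observations per row. *ICML*, 2023.

[6] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[7] I. Diakonikolas and D. M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.

[8] D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.

[9] J. W. Helton and J. Nie. Semidefinite representation of convex sets. *Math. Program.*, 122, 2010.

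[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

[11] S. B. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. *STOC*, 2018.

[12] J. Kleinberg, C. Papadimitriou and P. Raghavan. Segmentation problems. *J. ACM*, 51, 2004.

[13] J. Kleinberg and M. Sandler. Convergent algorithms for collaborative filtering. *ACM Conference on Electronic Commerce*, 2003.

[14] W. Kong, R. Somani, S. Kakade and S. Oh. Robust meta-learning for mixed linear regression with small batches. *NeurIPS*, 2020.

[15] W. Kong, R. Somani, Z. Song, S. Kakade and S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

[16] P. K. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.

[17] R. Kumar, P. Raghavan, S. Rajagopalan and A. Tomkins. Recommendation systems: a probabilistic analysis. *J. Comput. System Sci.*, 63, 2001.

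[18] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[19] Y. Li, D. Shah, D. Song and C. L. Yu. Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model. *IEEE Trans. Inform. Theory*, 66, 2020.

[20] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19, 2008.

[21] A. Shamir. How to share a secret. *Comm. ACM*, 22, 1979.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

[23] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[24] H. R. Zhang, Z. Zhang, H. L. Nguyen and G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213, 2026.
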